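\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\K}{\mathcal K}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{On the expected number of stable equilibria in evolutionary games with heavy-tailed payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mean number $SE(n,d)$ of linearly stable internal equilibria of the replicator dynamics in a $d$-player $n$-strategy game whose payoffs are drawn independently from one symmetric law with a density. For two players it is known that $SE(n,2)\le 2^{-n}$. First, we construct a single heavy-tailed law under which, for all $n,d\ge2$, a stable internal equilibrium exists with probability at least $c_d^{\,n}$, where $c_d>0$. Thus no bound valid for all such laws decays faster than exponentially in $n$. Next, we show that for each sufficiently large fixed $d$ there is an explicit law with $SE(n,d)\ge(c\sqrt d)^{n-1}$ for all large $n$, where $c>0$ is absolute. The mean number of stable equilibria can therefore grow exponentially with the number of strategies. In both results the payoffs can be taken normal with independent random variances. Finally, we show that in two-player games the probability of an internal evolutionarily stable strategy decays superexponentially under every continuous law.
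\end{abstract}

\section{Introduction}

A stable internal equilibrium of the replicator dynamics is a state in which all strategies coexist and to which the population returns after a small disturbance \cite{HS98}. Games with random payoffs are a null model for how common such states are \cite{GT10,HTG12}. Since the work of May \cite{May72}, the usual expectation has been that independent random interactions make stable coexistence very rare in large systems.

Duong and Han \cite{DH14} studied the mean number of internal equilibria of a $d$-player $n$-strategy game with normal payoffs. They also estimated the mean number $SE(n,d)$ of stable ones in two cases. For $n=2$ half of the equilibria are stable on average, and the asymptotics in $d$ have since been determined \cite{DH16,CDP22}. For $d=2$ they obtained from \cite{HTG12} the bound
\begin{equation}\label{eq:old}
SE(n,2)\le 2^{-n},
\end{equation}
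and noted that it is attained only when $n=2$ \cite[Remark 3]{DH14}. They left stability for general $n$ and $d$, and other payoff distributions, for future study.

The bound \eqref{eq:old} holds for every symmetric payoff law with a density, and it looks wasteful. The mere existence of an internal equilibrium has probability $2^{1-n}$, so placing all $n-1$ eigenvalues in the left half-plane is charged only a factor $1/2$. In comparison, the obvious way to force stability is to have large negative diagonal payoffs that dominate all the others. This has probability at most $\binom{n^2}{n}^{-1}\le n^{-n}$.

Here we ask how far \eqref{eq:old} can be improved for independent, identically distributed payoffs, and whether a decaying bound survives with more players. We show that at most the base of the exponential can be improved: for one fixed symmetric law, and all $n,d\ge 2$, the probability of stable coexistence is at least $c_d^{\,n}$ (Theorem~\ref{thm:one}). With sufficiently many players no decaying bound survives. If $d$ is large and fixed, the law is symmetric, and the logarithm of the absolute payoff has a Pareto density of index $(d-1)/3$, then $SE(n,d)\ge(c\sqrt d)^{n-1}$ for all large $n$ (Theorem~\ref{thm:two}). The largest possible growth rate of $\frac1n\log SE(n,d)$ thus lies between $\frac12\log d-O(1)$ and $\log d$. These results concern heavy-tailed laws, and say nothing about normal payoffs with a common variance.

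Section~\ref{sec:methods} sets up the model and reduces stability to a question about minors of sparse random matrices. Section~\ref{sec:results} proves the two theorems and contrasts them with evolutionary stability. Section~\ref{sec:discussion} discusses related work and what remains open. Two longer arguments are in the Appendix.

\section{Models and Methods}\label{sec:methods}

Throughout, $n,d\ge2$, $N=n-1$, $m=d-1$ and $[n]=\{1,\dots,n\}$. The unit vectors are $e_1,\dots,e_n$. The $j$-th \emph{leading minor} of a matrix is the determinant formed by its first $j$ rows and first $j$ columns. The letter $c$ denotes positive constants that may change from one occurrence to the next. They are absolute, except in Section~\ref{sec:one}, where they may depend on $d$. We often use the inequality $n^N/N!\le e^N$.

\subsection{Replicator dynamics and stable equilibria}

Let $\K$ be the set of vectors $k$ of $n$ non-negative integers with sum $m$, so that $n^m/m!\le|\K|\le n^m$. A player using strategy $i$ receives the payoff $\alpha^i_k$ when $k_j$ of the other $m$ players use strategy $j$, for each $j$. We call $(\alpha^i_k)_{k\in\K}$ \emph{row} $i$ of the game. With multinomial coefficients $\binom mk$, the fitness and the replicator equations are
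\[
\pi_i(x)=\sum_{k\in\K}\alpha^i_k\binom mk x^k,\qquad
\dot x_i=x_i\Big(\pi_i-\sum_jx_j\pi_j\Big).
\]
In the interior of the simplex put $w_i=\log(x_i/x_n)$, so that $w\in\mathbb R^N$ and $w_n=0$. Then $\dot w_i=x_n^mF_i(w)$, where
\begin{equation}\label{eq:F}
F_i(w)=\sum_{k\in\K}(\alpha^i_k-\alpha^n_k)\binom mk e^{k\cdot w},\qquad i\in[N].
\end{equation}
Internal equilibria are the zeros of $F$. We call one \emph{stable} if all eigenvalues of the Jacobian $DF$ there have negative real part. This implies local asymptotic stability.

The payoffs $\alpha^i_k$ themselves, rather than their differences, are independent with a common law $\mu$. We call $\mu$ \emph{admissible} if it is symmetric about zero and has a density. The expected number of stable internal equilibria is denoted by $SE_\mu(n,d)$. The following standard symmetry argument contains \eqref{eq:old}.

\begin{proposition}\label{prop:upper}
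For every admissible $\mu$ we have $SE_\mu(n,d)\le\frac12\big(\frac{d-1}2\big)^{n-1}$.
\end{proposition}

\begin{proof}
In the variables $y_j=e^{w_j}$ the $F_i$ are polynomials of degree at most $m$. By B\'ezout's theorem they have at most $m^N$ non-degenerate common real zeros. Their joint law is invariant under each reflection $y_j\mapsto-y_j$, so on average at most $(m/2)^N$ of these zeros are positive. Negating all payoffs preserves the law and exchanges the stable equilibria with those whose eigenvalues all have positive real part.
\end{proof}

\subsection{Minors of sparse random matrices}

A large random matrix with a bounded number of entries per row almost always has vanishing leading minors. Our main tool says that making all of them non-zero has only an exponential cost. It is proved in Appendix~\ref{app:mod2}.

\begin{lemma}\label{lem:mod2}
There is an absolute constant $r_0\in\mathbb N$ with the following property. Take any $N\times n$ matrix over $\mathbb F_2$ in which every row has an even number of ones. Add $2r_0$ unit vectors to each row, all indices being independent and uniform on $[n]$. Then, with probability at least $c^N$, all $N$ leading minors of the resulting matrix equal $1$.
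\end{lemma}

We need two consequences. The first also keeps track of the size of the determinant.

\begin{lemma}\label{lem:det}
Let $p$ be a probability vector on $[n]$ with all $p_j\ge1/(2n)$. Let $B$ be the $N\times N$ integer matrix whose rows are independent copies of $\sum_{t=1}^m(e_{a_t}-e_{b_t})$ with the last coordinate deleted, where the $a_t,b_t$ are independent with law $p$. Let $\mathcal O$ be the event that all leading minors of $B$ are odd.
\begin{enumerate}[1)]
\item For every $m\ge1$, $\EE|\det B|\ge(c\sqrt m)^N$.
\item For $m\ge2r_0$, $\EE\big[|\det B|\,\mathbf 1_{\mathcal O}\big]\ge(c\sqrt m)^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Before the last coordinate is deleted, the rows lie in the hyperplane $V\subset\mathbb R^n$ of vectors with coordinate sum zero. The number $\sqrt n\,|\det B|$ is the volume they span, which is the product of the distances of each row from the span of its predecessors.

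Let $\Pi$ be the orthogonal projection onto a $j$-dimensional subspace of $V$, and put $\zeta_t=\Pi(e_{a_t}-e_{b_t})$. Then $\|\zeta_t\|\le\sqrt2$ and
\[
\EE\|\zeta_t\|^2\ge\frac1{4n^2}\sum_{a,b}\|\Pi(e_a-e_b)\|^2=\frac j{2n},
\qquad\text{so}\qquad \EE\|\zeta_t\|\ge\frac{j}{2\sqrt2\,n}.
\]
The $\zeta_t$ are independent and symmetric. Khintchine's inequality in Euclidean space and the Cauchy--Schwarz inequality give
\[
\EE\Big\|\sum_t\zeta_t\Big\|\ge c\,\EE\Big(\sum_t\|\zeta_t\|^2\Big)^{1/2}\ge c\sqrt m\,\EE\|\zeta_1\|\ge c\sqrt m\,\frac jn .
\]
Apply this to the rows in turn, with $j=N,N-1,\dots,1$. We obtain $\EE|\det B|\ge n^{-1/2}N!\,(c\sqrt m/n)^N\ge(c\sqrt m)^N$.

2) Write $B=B'+B''$, where $B''$ collects the summands with $t\le r_0$. Exchanging $a_t$ and $b_t$ for all $t\le r_0$ in one row negates that row of $B''$. It preserves the joint law, the matrix $B'$ and the event $\mathcal O$. By multilinearity, the average of $\det B$ over the $2^N$ combinations of these exchanges is $\det B'$. Hence
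\[
\EE\big[|\det B|\mathbf 1_{\mathcal O}\big]\ge\EE\big[|\det B'|\,\PP(\mathcal O\mid B')\big].
\]
Lemma~\ref{lem:mod2} and $p_j\ge1/(2n)$ give $\PP(\mathcal O\mid B')\ge2^{-2r_0N}c^N$. Now apply 1) to $B'$, whose rows have $m-r_0\ge m/2$ summands.
\end{proof}

Given an ordering of the rows and an ordering of the columns of $[M]\times[M]$, call a set $\Gamma\subset[M]\times[M]$ \emph{nested} if, for every $j$, it contains a perfect matching between the first $j$ rows and the first $j$ columns.

\begin{lemma}\label{lem:match}
Fix two pairs of orderings. Let $\mathcal G$ be the family of sets $\Gamma$ that are nested for both pairs and have at most $4r_0$ elements in each row. Then $\sum_{\Gamma\in\mathcal G}(M+1)^{-|\Gamma|}\ge c^M$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:mod2} to the $M\times(M+1)$ zero matrix twice, independently, once for each pair of orderings. Let $\Gamma$ be the set of positions in $[M]\times[M]$ that are drawn at least once. A non-zero minor requires a perfect matching, so $\PP(\Gamma\in\mathcal G)\ge c^M$. A given $\Gamma$ with row sizes $s_i\le4r_0$ occurs with probability at most
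\[
\prod_{i=1}^M\Big(\frac{s_i+1}{M+1}\Big)^{4r_0}\le(4r_0+1)^{4r_0M}(M+1)^{-|\Gamma|}.\qedhere
\]
\end{proof}

\subsection{From minors to stability}

When the strategies evolve on widely separated time scales, the signs of the leading minors decide stability. This idea is due to Fisher and Fuller \cite{FF58}. We need a quantitative form.

\begin{lemma}\label{lem:FF}
Let $\Lambda\ge1$ and let $G$ be a real $N\times N$ matrix whose principal minors have absolute value at most $\Lambda$. Suppose that for every $j$ the $j$-th leading minor has sign $(-1)^j$ and absolute value at least $1/\Lambda$. If $u_1,\dots,u_N>0$ and $u_j\ge2^{N+6}\Lambda^4u_{j+1}$ for all $j<N$, then all eigenvalues of $\diag(u)G$ are real and negative.
\end{lemma}

\begin{proof}
The characteristic polynomial is $\sum_{j=0}^Na_jz^{N-j}$, where $a_j=(-1)^j\sum_{|S|=j}\det G_{S,S}\prod_{i\in S}u_i$. The terms with $S\ne[j]$ have total absolute value at most $u_1\cdots u_j/(2\Lambda)$. Therefore
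\[
\frac1{2\Lambda}\le\frac{a_j}{u_1\cdots u_j}\le\frac{3\Lambda}2 ,
\]
and the ratios $\rho_j=a_j/a_{j-1}$ satisfy $\rho_j>9\rho_{j+1}$. Put $\rho_0=\infty$ and $\rho_{N+1}=0$, and choose $s_j\in(3\rho_{j+1},\rho_j/3)$ for $0\le j\le N$. At $z=-s_j$ the terms of the polynomial shrink by a factor greater than $3$ at each step away from $a_jz^{N-j}$, so this term determines the sign. The signs at $-s_0<\dots<-s_N$ thus alternate, which gives $N$ negative roots.
\end{proof}

If all leading minors of a matrix are non-zero, then exactly one of the $2^N$ ways of changing the signs of its rows gives them the signs required in Lemma~\ref{lem:FF}.

\section{Results}\label{sec:results}

We begin with a lower bound valid for any number of players, including two. We then obtain exponential growth for large groups, and finish with evolutionary stability.

\subsection{One payoff law for games of every size}\label{sec:one}

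\begin{theorem}\label{thm:one}
There is an admissible law $\mu$ with the following property. For every $d\ge2$ there is $c_d>0$ such that, for all $n\ge2$,
\[
\PP(\text{the game has a stable internal equilibrium})\ge c_d^{\,n}.
\]
In particular $c_2^{\,n}\le SE_\mu(n,2)\le2^{-n}$. One can take $\mu$ to be the law of $\sigma g$, where $g$ is standard normal and $\sigma>0$ is independent of $g$.
\end{theorem}

We first treat a game in which most payoffs vanish. Let $X$ have one of three equally likely \emph{types}: $X=0$ (low), $X$ uniform on $(0,1)$ (middle), or $X=2$ (high). In the \emph{sparse game} with parameters $\theta$ and $T$, each payoff is independently equal to $e^{TX}g$ with probability $\theta$ and to $0$ otherwise. Here $g$ is standard normal and independent of $X$.

\begin{proposition}\label{prop:sparse}
If $\frac14n^{-m}\le\theta\le n^{-m}$, then
\[
\liminf_{T\to\infty}\PP(\text{the sparse game has a stable internal equilibrium})\ge c^n .
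\]
\end{proposition}

\begin{proof}
We use the same variables $X$ and $g$ for all $T$. By Fatou's lemma it suffices to find an event of probability at least $c^n$ on which a stable internal equilibrium exists for all large $T$.

\emph{Step 1: the non-zero payoffs.} Let $M=\lfloor N/2\rfloor$, $Y=[M]$ and $Z=\{M+1,\dots,2M\}$. The strategies in $Y$ will be fast and those in $Z$ slow. Call $k\in\K$ \emph{plain} if it is supported in $Z\cup\{n\}$. Say that $k$ is \emph{of class} $j\in Y$ if $k-e_j$ is supported in $Z\cup\{n\}$. We require the non-zero payoffs to be exactly the following.
\begin{enumerate}[(a)]
\item Each row $i\in Y$ has two high payoffs of opposite signs at plain indices $k_i,l_i$. The $M\times M$ matrix $B$ with rows $(k_i-l_i)|_Z$ is invertible.
\item Each row $i\in Z$ has a low payoff at a plain index, and a middle payoff of the opposite sign at an index of class $\tau(i)$. The map $\tau:Z\to Y$ is a bijection.
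\item For each $(i,j)$ in a set $\Gamma\subset Y\times Y$, row $i$ has one high payoff at an index of class $j$. Conditions on $\Gamma$ are imposed in Step 3.
\item If $N$ is odd, row $N$ has a positive low payoff at $me_n$ and a negative low payoff at $(m-1)e_n+e_N$.
\end{enumerate}
In particular row $n$ vanishes. In case (d), the equation $F_N=0$ and the variable $w_N$ are decoupled from the others, and this equation has a zero with negative derivative. So we need only consider the coordinates in $Y\cup Z$, and may assume $M\ge1$.

\emph{Step 2: the equilibrium and its Jacobian.} For $j\in Y$ let $\xi_j\in(0,1)$ be the value of $X$ for the middle payoff in row $\tau^{-1}(j)$. These values are almost surely distinct. Substitute $w_j=\omega_j-T\xi_j$ for $j\in Y$ and $w_j=\omega_j$ for $j\in Z$. Then
\begin{align*}
e^{-2T}F_i&=\varphi_i(\omega_Z)+\sum_{j:(i,j)\in\Gamma}e^{-T\xi_j}\chi_{ij}(\omega_Z)e^{\omega_j},&&i\in Y,\\
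F_i&=a_i(\omega_Z)+b_i(\omega_Z)e^{\omega_{\tau(i)}},&&i\in Z.
\end{align*}
Here $\varphi_i$ is a binomial and $\chi_{ij},a_i,b_i$ are monomials in the variables $e^{\omega_j}$, $j\in Z$. None of them depends on $T$.

As $T\to\infty$ the sum over $\Gamma$ disappears. By the sign condition in (a), the equations $\varphi_i=0$ are equivalent to a linear system for $\omega_Z$ with matrix $B$. By (b), the other equations then determine $\omega_Y$. So the limit system has a unique solution $\bar\omega$, which does not depend on the payoffs in (c). Its Jacobian there is $\left(\begin{smallmatrix}0&P\\Q&*\end{smallmatrix}\right)$. The matrix $P$ is $B$ with its rows multiplied by non-zero numbers, and $Q$ is non-zero exactly at the positions $(i,\tau(i))$. This Jacobian is invertible, so for large $T$ the implicit function theorem gives a zero $\omega(T)$ of $F$ with $\omega(T)\to\bar\omega$.

Put $D=\diag(e^{-T\xi_j})_{j\in Y}$ and $D'=\diag(e^{T\xi_{\tau(i)}})_{i\in Z}$. Differentiating at $\omega(T)$, we find that the Jacobian of $F$ equals
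\[
\begin{pmatrix}e^{2T}I&0\\0&D'\end{pmatrix}G_T\begin{pmatrix}D&0\\0&I\end{pmatrix},
\qquad\text{where}\qquad G_T\to G=\begin{pmatrix}H&P\\Q&0\end{pmatrix}.
\]
Here $H_{ij}=\chi_{ij}(\bar\omega_Z)e^{\bar\omega_j}$ for $(i,j)\in\Gamma$, and $H_{ij}=0$ otherwise. The Jacobian is therefore similar to $\diag(u)G_T$, with
\[
u_j=e^{T(2-\xi_j)}\quad(j\in Y),\qquad u_i=e^{T\xi_{\tau(i)}}\quad(i\in Z).
\]
List the strategies by decreasing $u$. This order does not depend on $T$, it places $Y$ before $Z$, and the ratios of consecutive values of $u$ tend to infinity. By Lemma~\ref{lem:FF}, the equilibrium is stable for all large $T$ provided that, in this order, the $j$-th leading minor of $G$ has sign $(-1)^j$ for every $j$.

\emph{Step 3: the leading minors.} Let $Y_j$ and $Z_j$ consist of the first $j$ elements of $Y$ and of $Z$. Then $\tau(Z_j)=Y\setminus Y_{M-j}$. The first $M$ leading minors of $G$ are $\det H_{Y_j,Y_j}$. Expansion along the rows in $Z_j$ shows that the leading minor of order $M+j$ is a non-zero multiple of
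\[
\Delta_j=\det\big(H_{Y,Y_{M-j}}\ \big|\ P_{Y,Z_j}\big).
\]
Since $B$ is invertible, repeated expansion along the last column gives sets $Y=I_M\supset\dots\supset I_1$ with $|I_j|=j$ and $\det B_{I_j,Z_j}\ne0$. Fix such a chain as a function of $B$ and the order.

We require that $\Gamma$ have at most $4r_0$ elements in each row and contain, for every $j$, perfect matchings of $Y_j\times Y_j$ and of $(Y\setminus I_j)\times Y_{M-j}$. This says that $\Gamma$ belongs to a family $\mathcal G$ as in Lemma~\ref{lem:match}. The monomial of the first matching has coefficient $\pm1$ in $\det H_{Y_j,Y_j}$. The monomial of the second has coefficient $\pm\det P_{I_j,Z_j}\neq0$ in $\Delta_j$. So all leading minors are non-zero polynomials in the $H_{ij}$, $(i,j)\in\Gamma$. Given the positions of the payoffs and the values in (a) and (b), these entries are independent non-degenerate normal variables. Hence all leading minors are almost surely non-zero.

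Negating all payoffs in a row $i\in Y\cup Z$ preserves their law and every condition imposed so far. Since row $n$ vanishes, it leaves the equilibrium unchanged and negates row $i$ of $G$. The leading minors therefore have the required signs with conditional probability $2^{-2M}$.

\emph{Step 4: the probability.} A given choice of positions and types of $s$ non-zero payoffs has probability
\[
(\theta/3)^s(1-\theta)^{n|\K|-s}\ge4^{-n}(12n^m)^{-s}.
\]
In our case $s\le4M+|\Gamma|+2$ and $|\Gamma|\le4r_0M$, so this is at least $c^nn^{-4mM-m|\Gamma|}$. The sign conditions cost a further factor $c^n$.

We count the choices of positions, using $M+1\ge n/2$. Apply Lemma~\ref{lem:det}, part 1), with the uniform law on $Z\cup\{n\}$. Since $|\det B|\le(2m)^M$, a fraction at least $c^n$ of the $(M+1)^{2mM}$ index sequences gives an invertible $B$. Each choice in (a) comes from at most $(2\,m!^2)^M$ sequences, so there are at least $c^nn^{2mM}$ choices in (a). In (b) there are at least
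\[
M!\,\Big(\frac{(M+1)^m}{m!}\cdot\frac{(M+1)^{m-1}}{(m-1)!}\Big)^M\ge c^nn^{2mM}
\]
choices. For a given $\Gamma$ there are at least $c^nn^{(m-1)|\Gamma|}$ choices in (c). The family $\mathcal G$ depends on (a), (b) and the order of the $\xi_j$, but Lemma~\ref{lem:match} applies to each such family. The probability of our event is therefore at least
\[
c^n\min_{\mathcal G}\sum_{\Gamma\in\mathcal G}n^{-|\Gamma|}\ge c^n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Give each payoff an independent \emph{level}, equal to $t\ge1$ with probability $2^{-t}$. A payoff of level $t$ has the law of $A_te^{T_tX}g$. We choose the positive constants $T_t$ and $A_t$ recursively.

Assign to $(n,d)$ the integer $t$ with $2n^m\le2^t<4n^m$. Only finitely many pairs are assigned to each $t$. The probability that no payoff has level above $t$ is
\[
(1-2^{-t})^{n|\K|}\ge(1-2^{-t}|\K|)^n\ge2^{-n}.
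\]
Condition on this event. The payoffs remain independent, and each has level $t$ with probability $\theta=1/(2^t-1)\in[\frac14n^{-m},n^{-m}]$. Let $c$ be the constant of Proposition~\ref{prop:sparse} for this $d$. Choose $T_t$ so large that, for every pair assigned to $t$, the sparse game with parameters $\theta,T_t$ has a stable internal equilibrium with probability at least $c^n/2$.

Let $A_t\to\infty$ with the lower levels fixed. The conditioned payoffs, divided by $A_t$, converge in law to those of this sparse game. The set of games with a stable internal equilibrium is invariant under positive scaling, and it is open by the implicit function theorem. We can therefore fix $A_t$ so that the conditional probability of this set is at least $c^n/4$ for every pair assigned to $t$. Later choices do not affect the conditional law. The unconditional probability is at least $2^{-n}c^n/4$.
\end{proof}

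\subsection{Exponential growth in games with many players}\label{sec:two}

The construction above produces one equilibrium. With more players, different pairs of terms in \eqref{eq:F} can balance in different parts of the simplex. The number of such balances outweighs the cost of stability.

\begin{theorem}\label{thm:two}
Fix $d\ge2r_0+1$ and $1\le\gamma\le(d-1)/3$. Let $\mu$ be an admissible law such that, for $\alpha\sim\mu$, the density $f$ of $\log|\alpha|$ satisfies $t^{\gamma+1}f(t)\to\gamma$ as $t\to\infty$. Then, for all sufficiently large $n$ (depending on $d$ and $\mu$),
\[
SE_\mu(n,d)\ge\Big(\frac{c\,\gamma}{\sqrt{d-1}}\Big)^{n-1},
\]
where $c>0$ is an absolute constant.
\end{theorem}

Put
\[
T=|\K|^{1/\gamma}\ge(n/m)^3,\qquad L=T/\gamma,\qquad\Omega=[0,T/(4m)]^N.
\]
For $w\in\Omega$ and $k\in\K$ we have $0\le k\cdot w\le T/4$. Hence there is a unique $h=h(w)\in[T,5T/4]$ for which the numbers
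\[
q_w(k)=t_k^{-\gamma},\qquad t_k=h-k\cdot w\in[3T/4,5T/4],
\]
sum to one over $\K$. The next lemma is proved in Appendix~\ref{app:mult}.

\begin{lemma}\label{lem:mult}
For all large $n$ and every $w\in\Omega$ there is a probability vector $p$ on $[n]$, with all $p_j\ge1/(2n)$, such that $q_w(k)\ge\frac12\binom mkp^k$ for all $k\in\K$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Throughout, $n$ is large in terms of $d$ and $\mu$.

\emph{Step 1: a sufficient condition for stability.} Write $\eta^i_k=\alpha^i_k\binom mke^{k\cdot w}$. A \emph{selection} is a choice of an ordered pair of distinct indices $k_i,l_i\in\K$ for each $i\in[N]$. Let $B$ be the matrix with rows $k_i-l_i$, last coordinate deleted. Put $h_i=\log|\eta^i_{l_i}|$ and $S=\diag(-\sgn\alpha^i_{l_i})$. Call $w\in\Omega$ \emph{suitable} for the selection if the following hold.
\begin{enumerate}[(i)]
\item At every unselected position $(i,k)\in[n]\times\K$ we have $\log|\alpha^i_k|\le t_k$.
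\item The numbers $h_1,\dots,h_N$ lie in $[h+L,h+2L]$ and differ pairwise by at least $n^{3/2}$.
\item When rows and columns are listed by decreasing $h_i$, the $j$-th leading minor of $SB$ has sign $(-1)^j$ for every $j$.
\end{enumerate}
These conditions do not involve the payoffs $\alpha^i_{k_i}$.

Suppose that $w$ is suitable and $F(w)=0$. By (i), each unselected term has absolute value at most $m!\,e^h$. The unselected terms of $F_i$, including those from row $n$, therefore have total absolute value at most $\varepsilon e^{h_i}$, where $\varepsilon=2|\K|\,m!\,e^{-L}\le e^{-n^2}$. It follows that
\begin{equation}\label{eq:balance}
|\eta^i_{k_i}+\eta^i_{l_i}|\le\varepsilon e^{h_i},\qquad DF(w)=\diag(e^{h_i})\,G,
\end{equation}
where every entry of $G-SB$ has absolute value at most $2m\varepsilon$.

The rows of $B$ have $\ell^1$-norm at most $2m$. So each minor of $G$ differs from the corresponding minor of $SB$, which is an integer, by at most $(2m)^N((1+N\varepsilon)^N-1)<1/2$. By (ii) and (iii), Lemma~\ref{lem:FF} applies with $\Lambda=2(2m)^N$. Thus $w$ is stable, and moreover $|\det G|\ge\frac12|\det B|$.

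The two selected terms are the two largest in their row. A given zero of $F$ is therefore suitable for at most $2^N$ selections.

\emph{Step 2: counting suitable zeros.} Fix a selection and condition on all payoffs except the $\alpha^i_{k_i}$. The equation $F_i(w)=0$ can be written as $\alpha^i_{k_i}=\Psi_i(w)$, with $\Psi_i$ smooth. For a suitable $w$, evaluate $F$ at these values of the $\alpha^i_{k_i}$. Then $\nabla\Psi_i=-\Psi_i\nabla F_i/\eta^i_{k_i}$, and Step 1 gives
\[
|\det D\Psi(w)|\ge c^N|\det B|\prod_i|\Psi_i(w)|.
\]
The density of $\mu$ at $a$ is $f(\log|a|)/(2|a|)$. By the area formula, the conditional expected number of suitable zeros equals
\[
\int_{\{w\text{ suitable}\}}|\det D\Psi|\prod_i\frac{f(\log|\Psi_i|)}{2|\Psi_i|}\,dw
\ \ge\ c^N|\det B|\int_{\{w\text{ suitable}\}}\prod_if(\log|\Psi_i|)\,dw .
\]
Since $3L\le4t_k/\gamma$ and $\gamma\ge1$, the hypothesis on $f$ yields
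\begin{equation}\label{eq:dens}
f(t)\ge\tfrac12\gamma\,t_k^{-\gamma-1}(1+4/\gamma)^{-\gamma-1}\ge c\,\frac{q_w(k)}L\qquad\text{for }t\in[t_k,t_k+3L].
\end{equation}
By (ii) and \eqref{eq:balance}, $\log|\Psi_i|$ lies in this interval for $k=k_i$. Taking expectations and summing over selections, we obtain
\begin{equation}\label{eq:KR}
SE_\mu(n,d)\ge c^NL^{-N}\int_\Omega\ \sum_{\text{selections}}|\det B|\ \PP(w\text{ is suitable})\prod_iq_w(k_i)\,dw .
\end{equation}

\emph{Step 3: the probability of being suitable.} Fix $w$. We have $\PP(\log|\alpha|>t_k)\le2q_w(k)\le1/2$. So (i) has probability at least $\prod_k(1-2q_w(k))^n\ge e^{-4n}$, and it is independent of (ii) and (iii).

Let $\mathcal H_w$ be the set of vectors $\mathbf h=(h_1,\dots,h_N)$ allowed by (ii). Its volume is
\[
\big(L-(N-1)n^{3/2}\big)^N\ge(L/2)^N.
\]
By \eqref{eq:dens} with $k=l_i$, the density of $\mathbf h$ on this set is at least $c^NL^{-N}\prod_iq_w(l_i)$. Let $\mathcal O_{\mathbf h}$ be the set of selections for which all leading minors of $B$, in the order given by $\mathbf h$, are odd. The signs in $S$ are uniform and independent of $\mathbf h$, so for these selections (iii) has conditional probability $2^{-N}$. Hence \eqref{eq:KR} gives
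\[
SE_\mu(n,d)\ge c^NL^{-2N}\int_\Omega\int_{\mathcal H_w}\ \sum_{\mathcal O_{\mathbf h}}|\det B|\prod_iq_w(k_i)q_w(l_i)\ d\mathbf h\,dw .
\]
By Lemma~\ref{lem:mult}, we may replace $q_w$ by a multinomial law at the cost of a factor $4^{-N}$. After relabelling the strategies in the order given by $\mathbf h$, the inner sum becomes the expectation in Lemma~\ref{lem:det}, part 2). Therefore
\[
SE_\mu(n,d)\ge c^NL^{-2N}\Big(\frac T{4m}\Big)^N\Big(\frac L2\Big)^Nm^{N/2}\ge\Big(\frac{c\,\gamma}{\sqrt m}\Big)^N.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:all}
There is an absolute constant $c>0$ such that for every $d\ge2$ some admissible law $\mu_d$, normal with a random variance, satisfies
\[
(c\sqrt d)^{n-1}\le SE_{\mu_d}(n,d)\le\frac12\Big(\frac{d-1}2\Big)^{n-1}\qquad\text{for all large }n.
\]
In particular, for every sufficiently large fixed $d$, $SE_{\mu_d}(n,d)$ grows exponentially with $n$.
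\end{corollary}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the finitely many $d\le2r_0$ the lower bound follows from Theorem~\ref{thm:one}. For larger $d$ put $\gamma=(d-1)/3$ and $\alpha=e^Ug$, where $g$ is standard normal and $U$ is independent of $g$ with density $f_0(t)=\gamma t^{-\gamma-1}\mathbf 1_{t\ge1}$. The density of $\log|\alpha|$ is $f(t)=\EE f_0(t-\log|g|)$. Since $f_0$ is bounded and $\PP(|\log|g||>\sqrt t)=O(e^{-\sqrt t})$, we have $f(t)/f_0(t)\to1$. So Theorem~\ref{thm:two} applies.
\end{proof}

\begin{remark}
Restricting the payoffs to $[0,1]$ does not restore a better bound uniform in the law. For given $n$ and $d$, condition $\mu$ on a sufficiently large symmetric interval. By monotone convergence this retains at least half of $SE_\mu(n,d)$. An increasing affine map of that interval onto $[0,1]$ only multiplies $F$ by a positive constant. The resulting law depends on $n$.
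\end{remark}

\subsection{Evolutionary stability in two-player games}

The notion of stability matters. For evolutionarily stable strategies (ESS), the bound \eqref{eq:old} does admit a superexponential improvement. The proof tests pairs of strategies, as in the work of Kingman \cite{Kin88} and Haigh \cite{Hai89}.

\begin{proposition}\label{prop:ess}
For $d=2$ and every continuous law $\mu$, the probability that the game has an internal ESS is at most $(e^2/\sqrt n)^{n-1}$.
\end{proposition}

\begin{proof}
Write $a_{ij}=\alpha^i_{e_j}$. If there is an internal ESS, the quadratic form of $(a_{ij})$ is negative on all non-zero vectors with coordinate sum zero \cite{HS98}. The vector $e_i-e_j$ gives $a_{ii}+a_{jj}<a_{ij}+a_{ji}$, and hence $\min(a_{ii},a_{jj})<\max(a_{ij},a_{ji})$, for all $i\ne j$. The latter condition depends only on the order of the payoffs, so we may take them uniform on $[0,1]$. Its probability is
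\[
n!\int_{0<u_1<\dots<u_n<1}\prod_{i=1}^n(1-u_i^2)^{n-i}\,du .
\]
Use $1-u^2\le\exp(1/n-2u/\sqrt n)$ and change variables to the gaps $u_j-u_{j-1}$, with $u_0=0$. Integrating the first $n-1$ gaps over $(0,\infty)$ and the last over $(0,1)$ gives the upper bound
\[
n!\,e^{N/2}\prod_{j=1}^{N}\frac{\sqrt n}{(n-j)(n-j+1)}=\frac{e^{N/2}n^{N/2}}{N!}\le\Big(\frac{e^2}{\sqrt n}\Big)^N.\qedhere
\]
\end{proof}

Consequently, for the law of Theorem~\ref{thm:one} and $d=2$, the conditional probability that a stable internal equilibrium is an ESS tends to zero superexponentially.

\section{Discussion}\label{sec:discussion}

For two strategies and normal payoffs the mean number of stable equilibria is known asymptotically \cite{DH14,DH16,CDP22}. For many strategies, the closest earlier result is \eqref{eq:old} \cite{HTG12,DH14}. We know of no earlier lower bound of exponential order in $n$ for independent, identically distributed payoffs. The literature on large stable polymorphisms concerns symmetric matrices or ESS \cite{Kin88,Hai89,Pit17}, where pairwise conditions force superexponential decay, as in Proposition~\ref{prop:ess}. Hart, Rinott and Weiss \cite{HRW08} showed that the tail of the payoff law affects the existence of an ESS supported on two strategies. Our results concern equilibria that use all $n$ strategies. Recently \c{C}elik, Isoldi, Portakal and Zucal \cite{CIPZ26} showed that suitably chosen higher-order terms can create stable coexistence. In our setting all interactions are sampled independently.

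Two comparisons help to interpret Corollary~\ref{cor:all}. First, asymmetric games with normal payoffs have on average $(\sqrt{d-1}/2)^{n-1}$ internal equilibria of all kinds \cite{DH23}. Up to a constant in the base, our games have at least that many stable ones. Second, in the Gaussian vector fields of \cite{BFK21}, an exponentially large mean number of stable equilibria requires a strong gradient component, that is, correlated interactions. Here stability comes from the separation of time scales that heavy tails produce. A common variance of normal payoffs has no effect on the equilibria \cite[Lemma 4]{DH14}, but independent random variances can supply this separation.

Several ingredients of the proofs are classical. The use of nested minors and matchings to stabilize a matrix goes back to \cite{FF58} and was developed for sparse patterns in \cite{JMOD97,Bel13}. Producing real zeros from dominant binomials is Viro's method, in the form given by Sturmfels \cite{Stu94}. Step 2 of the proof of Theorem~\ref{thm:two} is a Kac--Rice argument \cite{AW09}. The exclusion of light vectors in Appendix~\ref{app:mod2} follows Gallager's first moment method for codes \cite{Gal63}. What we add is that all the required structure arises in an independent sample at a bounded cost per strategy, and that in Theorem~\ref{thm:two} this cost does not grow with the number of players.

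The results have limits. The constants are not optimized, and the number of players from which we prove growth is very large. Theorem~\ref{thm:two} concerns the mean, and we do not show that a typical game has a stable internal equilibrium. We have not determined the best base for $d=2$, nor closed the gap between $\sqrt d$ and $d$ in Corollary~\ref{cor:all}. It would also be interesting to know how heavy the tails must be for an exponential lower bound to hold.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:mod2}}\label{app:mod2}

Put $r=8\cdot10^5$, $\delta=48/r$ and $2r_0=1600+r$. In each row we call the first $1600$ indices \emph{spreading} and the other $r$ \emph{pivotal}. We sample them from a modified law under which all leading minors equal $1$ with probability at least $1/N$. We then compare that law with the uniform one. All vectors are over $\mathbb F_2$, and $|u|$ is the weight of $u$, its number of ones. Every completed row has even weight.

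For $b=1,2,4,\dots$ with $b\le N$, \emph{block} $b$ consists of the rows $i\le N$ with $b\le i<2b$. Its \emph{window} is the set of columns $W_b=[\min(8b,n)]$, so $|W_b|>b$. Every block except the last has $b$ rows and $|W_b|>2b$. We sample the blocks in order, and make each leading minor equal to $1$ as its row is completed. A block $b$ other than the last \emph{succeeds} if every non-zero vector that is supported in $W_b$ and orthogonal to rows $1,\dots,2b-1$ has weight greater than $\delta b$. After a failure, all remaining indices are chosen uniformly.

Suppose that all blocks before $b$ have succeeded, and write $W=W_b$. For $u$ supported in $W$ put $\|u\|=\min(|u|,|W|-|u|)$. This quantity satisfies the triangle inequality.

\emph{Step 1: a consequence of the previous success.} We claim that
\begin{equation}\label{eq:far}
\|v\|>\delta b/2
\end{equation}
for every $v\ne0$ that is supported in $[\min(2b-1,N)]$ and orthogonal to rows $1,\dots,b-1$. For $b=1$ this is clear. For $b\ge2$ the success of block $b/2$ gives $|v|>\delta b/2$. If $n>4b$, then $|W|-|v|>2b$. If $n\le4b$, then $W=W_{b/2}=[n]$. In this case $v+(1,\dots,1)$ is non-zero and orthogonal to the same rows, so its weight $|W|-|v|$ also exceeds $\delta b/2$.

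\emph{Step 2: sampling block $b$.} We first choose all spreading indices of the block. In the last block they are independent and uniform on $[n]$. In any other block, fix a list of length $8b$ of elements of $W$ in which each element occurs between one and four times. Shuffle it uniformly and deal eight indices to each row. Do this $200$ times independently.

We then complete the rows in order. Suppose that the first $i-1$ leading minors equal $1$. There is a unique vector $v_i$ that is supported in $[i]$, has $i$-th coordinate $1$ and is orthogonal to the earlier rows. By cofactor expansion, the $i$-th leading minor is the inner product of row $i$ with $v_i$. Choose the pivotal indices of row $i$ uniformly from $W^r$, conditioned on this inner product being $1$.

Let $\zeta$ be the sum of the $r$ pivotal unit vectors. Since $r$ is even, before the conditioning we have, for $u$ supported in $W$,
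\[
\phi(u):=\EE(-1)^{\langle\zeta,u\rangle}=\Big(1-\frac{2\|u\|}{|W|}\Big)^r\in\big[0,e^{-r\|u\|/(4b)}\big].
\]
Thus $\phi(u)<e^{-3}<0.05$ whenever $\|u\|>\delta b/4$. By \eqref{eq:far} this applies to $v_i$. So the event on which we condition has probability at least $0.475$.

\emph{Step 3: a block other than the last succeeds with conditional probability at least $1/2$.} Fix $u$ supported in $W$ with weight $s$, where $1\le s\le\delta b$. Put
\[
\ell=200s,\qquad x=\ell/b\le0.012,\qquad\rho=\min(0.6,\,8000x).
\]
Let $z\in\mathbb F_2^b$ list the inner products of $u$ with the rows of the block before their pivotal vectors are added.

In each of the $200$ lists, mark one occurrence of each element of the support of $u$. Reveal first where the unmarked occurrences of these elements are dealt, and then the $\ell$ marked ones, one at a time. Each marked occurrence flips one coordinate of the running vector of inner products, whose final value is $z$. Given the past, it flips any specified coordinate with probability at most $8/(8b-4s)\le2/b$. If $|z|\le\ell/2$, then the running weight is at most $3\ell/2$ throughout these $\ell$ steps, and it decreases in at least $\ell/4$ of them. Hence
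\begin{equation}\label{eq:spread}
\PP(|z|\le\ell/2)\le2^\ell(3x)^{\ell/4}=(48x)^{\ell/4}\le\rho^{\ell/4}.
\end{equation}

Call row $i$ \emph{exceptional} if $\|u+v_i\|\le\delta b/4$. This is determined by the earlier rows. For distinct rows $i,i'$ of the block, \eqref{eq:far} applies to $v_i+v_{i'}$. So at most one row of the block is exceptional. In any other row, the conditional probability that $\langle\zeta,u\rangle=1$ is at most each of the numbers
\[
\frac{1-\phi(u)+\phi(v_i)+\phi(u+v_i)}{4\cdot0.475}<0.6,\qquad\frac{rs}{0.475\,|W|}\le8000x .
\]
The first bound comes from expanding the indicators of the two parities in characters. The second holds because some pivotal index must lie in the support of $u$.

For $u$ to be orthogonal to the block, we need $\langle\zeta,u\rangle=1$ in every row of the support of $z$. If $|z|>\ell/2$, this has conditional probability at most $\rho^{|z|-1}\le\rho^{\ell/4}$. Together with \eqref{eq:spread}, this shows that $u$ is orthogonal to the block with probability at most $2\rho^{50s}$.

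There are at most $\binom{8b}s\le(1600e/x)^s$ vectors $u$ of weight $s$, and $\rho^{50}\le8000x\cdot0.6^{49}$. The probability of failure is therefore at most
\[
2\sum_{s\ge1}\big(1600e\cdot8000\cdot0.6^{49}\big)^s\le2\sum_{s\ge1}10^{-3s}<\frac12 .
\]
At most $\log_2N$ blocks precede the last. So with probability at least $1/N$ none fails, and then all $N$ leading minors equal $1$.

\emph{Step 4: comparison with the uniform law.} Consider an outcome without failure. One shuffle in block $b$ produces a given sequence of $8b$ indices with probability at most $4^{8b}/(8b)!\le(2/b)^{8b}$. A spreading index in the last block takes a given value with probability $1/n\le2/b$. The pivotal indices of a row take given values with conditional probability at most $|W|^{-r}/0.475\le(2/b)^r$.

Row $i$ lies in a block with $b>i/2$. The ratio of the modified probability of the outcome to its uniform probability is thus at most
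\[
\prod_{i=1}^N\Big(\frac{4n}i\Big)^{2r_0}\le(4e)^{2r_0N}.
\]
Under the uniform law, all leading minors therefore equal $1$ with probability at least $N^{-1}(4e)^{-2r_0N}\ge c^N$. \qed

\subsection{Proof of Lemma~\ref{lem:mult}}\label{app:mult}

On $[0,T/4]$ the function $\psi(x)=-\gamma\log(h-x)$ satisfies $0<\psi'\le4\gamma/(3T)$ and $0<\psi''\le2\gamma/T^2$. For $x$ in this interval let $p(x)$ be the probability vector on $[n]$ with $p_j(x)$ proportional to $\exp(\psi'(x)w_j)$. The exponents lie in $[0,1/9]$, so $1/(2n)\le p_j(x)\le2/n$.

The continuous map $x\mapsto m\sum_jp_j(x)w_j$ sends $[0,T/4]$ into itself, so it has a fixed point $x_*$. Put $p=p(x_*)$. Taylor's formula at $x_*$ gives
\[
q_w(k)=e^{\psi(k\cdot w)}=\kappa\,p^ke^{R(k)},\qquad0\le R(k)\le\frac{\gamma(k\cdot w-x_*)^2}{T^2}\le\frac\gamma{16},
\]
where $\kappa$ does not depend on $k$.

Now let $k$ be multinomial with parameters $m$ and $p$. Then $k\cdot w$ has mean $x_*$ and is a sum of $m$ independent variables with values in $[0,T/(4m)]$. Hoeffding's inequality gives $\PP(R>y)\le2e^{-32my/\gamma}\le2e^{-96y}$, so $\EE e^R\le1+2/95$. The product $k_1!\cdots k_n!$ is at most $m!$, and it equals $1$ outside an event of probability at most $m^2/n$. Hence, for $n$ large in terms of $m$,
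\[
1=\sum_kq_w(k)=\frac\kappa{m!}\,\EE\big[k_1!\cdots k_n!\,e^{R}\big]\le\frac{2\kappa}{m!}.
\]
It follows that $q_w(k)\ge\frac12m!\,p^k\ge\frac12\binom mkp^k$. \qed

\end{document}
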